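# A Quartic Barrier Separates Local Sketch-and-Project Schemes from Their Limit Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized extended Kaczmarz method (REK) solves any least-squares problem to fixed relative accuracy in $O(\kappa^2\log(1+\kappa))$ iterations, where $\kappa=\|A\|_F/\sigma_{\min}(A)$. Jarman, Mankovich and Moorman showed that REK is a limit of sketch-and-project (SAP) methods. We prove that passing to this limit changes the complexity.

Consider a stationary SAP scheme with finitely many sketches that solves the least-squares problem for every nonzero $m\times n$ matrix and a fixed nonzero right-hand side. Suppose that it is *local*: each update coefficient is a semialgebraic function of at most $\min(m,n)-2$ rows, as many columns, and the row and column norms, while the start and the output map are locally bounded. Then it needs $\Omega(\kappa^4)$ iterations on a family of full-rank matrices with $\kappa\to\infty$. The embedding may have any finite dimension, and the inner product may depend arbitrarily on $A$.

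We also quantify what tuning can achieve. Along a circle of matrices through a singular one, suppose that the updates are analytic at the singular matrix and that the expected projection is a trigonometric polynomial of degree $d$. Then the spectral gaps at angles $0$ and $\theta$ have product at most $(d\theta/2)^4$, for all but finitely many $\theta$. The constant is optimal for $d=2$.

Finally, consider local $L$-stage limit points with fixed inner products that apply $r$ successive pseudoinverses. For these, the optimal exponent of $\kappa$ in the inverse spectral gap is exactly $2\lceil (r+1)/L\rceil$.

## 1 Introduction

Row-action methods solve a linear system $Ax=b$ while reading only a small part of the matrix at a time. The best known is randomized Kaczmarz (RK), which projects the iterate onto the solution set of one equation, drawn with probability proportional to its squared row norm. Its speed is governed by $\kappa(A)=\|A\|_F/\sigma_{\min}(A)$.

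**Theorem 1.1** ([16, 17]). *If $Ax=b$ is consistent and $x^0\in\operatorname{row}(A)$, then the RK iterates satisfy*
$$\mathbb E\|x^k-A^\dagger b\|^2\le(1-\kappa(A)^{-2})^k\|x^0-A^\dagger b\|^2 .$$

RK stalls on inconsistent systems [14]. Randomized coordinate descent [12] tolerates inconsistency, but need not find $A^\dagger b$ when the columns are dependent [13]. The REK method of Zouzias and Freris [17] handles both difficulties. It retains the factor $1-\kappa^{-2}$ and has no parameter to tune.

Gower and Richtárik [8] described RK, coordinate descent and their block versions as instances of sketch-and-project: orthogonal projection, in some inner product, onto random sketches of a consistent system. Jarman, Mankovich and Moorman [10] asked whether REK belongs to this framework. They embedded least squares in a larger consistent system and constructed SAP methods, called SAP-REK$(\epsilon)$, whose updates tend to those of REK as $\epsilon\to0$. They conjectured that REK itself is not a SAP method, and proved this for block diagonal inner products on their embedding. In their experiments, SAP-REK$(\epsilon)$ stagnated unless $\epsilon$ lay in a narrow window.

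This leaves open whether the framework loses anything by excluding REK. A different embedding, inner product or family of sketches might give a SAP method that is just as fast. We show that no local scheme does so, and we determine how much each further limiting stage can gain.

The closest precedent concerns one particular embedding. Björck [3] showed that the augmented least-squares matrix has a condition number comparable to that of $A$ when its scaling parameter is near $\sigma_{\min}(A)$. When the parameter is near $\|A\|$, the condition number is squared. Kaczmarz methods on augmented systems are studied in [2, 10]. Our bounds show that this behavior is forced on all embeddings in the classes considered, even when the inner product depends on $A$.

Lower bounds for stationary iterations through characteristic polynomials appear in [1], and bounds in the matrix–vector model appear in [5]. Neither distinguishes orthogonal projections from their limits.

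### 1.1 Organization

Section 2 recalls REK and SAP. Section 3 defines SAP schemes and proves the quartic lower bound. Section 4 proves the sharp tradeoff for tuned schemes. Section 5 treats limit points with several stages, and Section 6 concludes.

### 1.2 Notation

Throughout, $A\in\mathbb R^{m\times n}$ is nonzero, $b\in\mathbb R^m\setminus\{0\}$ is fixed, and $\nu=\min(m,n)\ge3$. Rows and columns are written $A_{i:}$ and $A_{:j}$, and $\sigma_{\min}$ is the smallest nonzero singular value. Norms without a subscript are Euclidean or spectral, and $\|y\|_B^2=y^TBy$. Constants $c,C$, and those implied by $O(\cdot)$, never depend on the curve parameter $\theta$ or the iteration number $k$.

### 1.3 Contributions

First, every local SAP scheme that solves least squares for all nonzero $A$ needs $\Omega(\kappa^4)$ iterations along a family of full-rank matrices (Theorem 3.4). Here the scheme and the dimensions are fixed while $\kappa\to\infty$. No continuity is assumed of the embedding or the inner product.

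Second, a scheme may be tuned to a range of condition numbers, so we give a bound whose constant does not depend on the tuning. For regular schemes of degree $d$ along a test curve $A_\theta$, the spectral gaps satisfy
$$\lambda(A_0)\,\lambda(A_\theta)\le(d\theta/2)^4$$
for all but finitely many $\theta$ (Theorem 4.1). Here $A_0$ is singular and $\theta\approx1/\kappa(A_\theta)$. The constant is independent of all dimensions and is optimal for $d=2$.

Third, we find the exact exponent attainable by local $L$-stage schemes with fixed inner products (Theorem 5.1). Even when the inner products depend on $A$, a gap of order $\kappa^{-2}$ requires two stages for $A^\dagger b$ and three for $(AA^T)^\dagger b$. These are the numbers used by REK and by the triple Kaczmarz method of Du and Sun [7].

## 2 Background

### 2.1 Randomized Extended Kaczmarz

REK draws a column $j$ and a row $i$ independently, with probabilities proportional to their squared norms, and sets
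$$z^{k+1}=z^k-\frac{A_{:j}^Tz^k}{\|A_{:j}\|^2}A_{:j},\qquad 
x^{k+1}=x^k-\frac{A_{i:}x^k-b_i+z_i^{k+1}}{\|A_{i:}\|^2}A_{i:}^T .$$

**Theorem 2.1** (Du [6]). *If $x^0\in\operatorname{row}(A)$ and $z^0\in b+\operatorname{col}(A)$, then*
$$\mathbb E\|x^k-A^\dagger b\|^2\le(1-\kappa^{-2})^k\left(\|x^0-A^\dagger b\|^2+\frac{\|z^0-(I-AA^\dagger)b\|^2}{\sigma_{\min}^2(A)}\right).$$

For $x^0=0$ and $z^0=b$, the bracket is at most $(1+\kappa^2)\|A^\dagger b\|^2$. The relative root-mean-square error is therefore at most $\delta$ for all $k\ge\kappa^2\log((1+\kappa^2)/\delta^2)$.

### 2.2 Sketch-and-Project

Let $My=c$ be a system in $\mathbb R^N$ with a solution $y^\star$, and let $B$ be symmetric positive definite. At each iteration, SAP independently draws a sketch $S_s$ with probability $p_s$ and applies
$$y^{k+1}=y^k-P_sy^k+h_s, \tag{1}$$
where
$$P_s=B^{-1}M^TS_s(S_s^TMB^{-1}M^TS_s)^\dagger S_s^TM,\qquad h_s=P_sy^\star .$$
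Each $P_s$ is a $B$-orthogonal projector. Hence $W=\sum_sp_sP_s$ is diagonalizable with spectrum in $[0,1]$. Its smallest positive eigenvalue $\lambda$ is the *spectral gap*. We put $\lambda=1$ if $W=0$.

Let $h=\sum_sp_sh_s$, and let $y^\infty$ be the unique point of $y^0+\operatorname{range}W$ with $Wy^\infty=h$. The kernel of $W$ is the intersection of the kernels of the $P_s$ with $p_s>0$. Thus $y^\infty$ is fixed by each of these updates, and the error stays in $\operatorname{range}W$. This gives the standard relations [8, 15]
$$\mathbb Ey^k-y^\infty=(I-W)^k(y^0-y^\infty),\qquad 
\mathbb E\|y^k-y^\infty\|_B^2\le(1-\lambda)^k\|y^0-y^\infty\|_B^2. \tag{2}$$
If $y^0-y^\infty$ is an eigenvector for $\lambda$, the first relation gives a lower bound with factor $(1-\lambda)^{2k}$. So the gap determines the worst-case decay exponent up to a factor of two.

The method SAP-REK$(\epsilon)$ of [10] uses the system $A^Tz=0$, $z+Ax=b$, with $B=\operatorname{diag}(I,\epsilon I)$. Each sketch selects equation $j$ of the first block and equation $i$ of the second. The indices are independent, with probabilities proportional to $\|A_{:j}\|^2$ and $1+\|A_{i:}\|^2/\epsilon$.

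## 3 Measuring the gap between SAP and REK

### 3.1 Arbitrary embeddings

**Definition 3.1.** A *SAP scheme* has a fixed dimension $N$ and a fixed finite set of indices $s$. To every nonzero $A$ it assigns:

- a consistent system $My=c$ in $\mathbb R^N$ and a symmetric positive definite $B$;
- sketches $S_s$ and probabilities $p_s$;
- a start $y^0$ and an affine output map $\mathcal X$, which defines $x^k=\mathcal X(y^k)$.

We require $y^0$ and the coefficients of $\mathcal X$ to be locally bounded functions of $A\ne0$. The scheme *solves least squares at $A$* if $x^\infty=\mathcal X(y^\infty)$ minimizes $\|Ax-b\|$. It need not find the minimizer of least norm.

We write $\lambda(A)$ for the gap, and $T_\delta(A)$ for the least $K$ such that
$$\mathbb E\|x^k-x^\infty\|^2\le\delta^2\|x^\infty\|^2\quad\text{for all }k\ge K .$$

Some restriction on an iteration is necessary, because one projection onto the full normal equations solves the problem. We use the following one.

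**Definition 3.2.** A real function of $A$ is *local* if it is a semialgebraic function of at most $\nu-2$ fixed rows, at most $\nu-2$ fixed columns, and the norms of all rows and columns. A scheme is *local* if all entries of $P_s$ and $h_s$ are local, and $p_s=w_s/\sum_tw_t$ for local weights $w_s\ge0$. Different entries and weights may use different rows and columns.

Semialgebraic functions include everything computed by a bounded number of arithmetic operations, square roots, comparisons and pseudoinverses. The dependence on $b$ is unrestricted. Examples of local schemes are SAP-REK$(\epsilon)$ and its block versions with blocks of size at most $\nu-2$. Locality places no condition on $M$, $c$ or $B$ themselves.

Our hard instances lie on the following curves. Let $A_0\ne0$, and let $u,v$ be unit vectors with $A_0^Tu=0$, $A_0v=0$ and $u^Tb\neq0$. The associated *test curve* is
$$A_\theta=\cos\theta\,A_0+\sin\theta\,\|A_0\|_F\,uv^T .$$
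Its Frobenius norm is constant, and
$$\kappa(A_\theta)=1/|\sin\theta|\qquad\text{for }0<|\theta|\le\theta_0:=\arctan(1/\kappa(A_0)).$$
When $\sin\theta\neq0$, the normal equations force every least-squares solution to satisfy
$$v^Tx=\frac{u^Tb}{\|A_0\|_F\sin\theta}. \tag{3}$$

A scheme is *regular* on a test curve if $P_s$, $h_s$ and $p_s$ are real-analytic functions of $\theta$ near $0$. Local schemes may be discontinuous, but they are regular on almost all test curves. The reason is that local information cannot detect that a generic singular matrix is singular.

Below, "almost every matrix of rank $\nu-1$" means $XY$ for Lebesgue almost every $X\in\mathbb R^{m\times(\nu-1)}$ and $Y\in\mathbb R^{(\nu-1)\times n}$.

**Lemma 3.3.** *A local function is real-analytic near almost every matrix $A_0$ of rank $\nu-1$. Almost every such $A_0$ admits a test curve.*

*Proof.* Enlarge the sets $\mathcal I,\mathcal J$ of rows and columns used so that each has $\nu-2$ elements. Let $e$ list the entries in these rows and columns. Let $\rho$ and $\gamma$ list the squared row and column norms of the remaining block $A_{\mathcal I^c\mathcal J^c}$.

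The function depends semialgebraically on $\phi(A)=(e,\rho,\gamma)$. Here $\phi$ is a polynomial map into the linear space $V$ defined by $\sum_i\rho_i=\sum_j\gamma_j$. Extend the function by zero to $V$. A semialgebraic function on $V$ is analytic outside the zero set of some nonzero polynomial $g$ on $V$ [4]. It therefore suffices to show that the polynomial $g(\phi(XY))$ is not identically zero.

Suppose it is. Choose $e$ so that $A_{\mathcal I\mathcal J}$ is invertible and $g(e,\cdot,\cdot)$ is nonzero, and let $g_*$ be the highest homogeneous part of $g(e,\cdot,\cdot)$. The completion
$$A_{\mathcal I^c\mathcal J^c}=A_{\mathcal I^c\mathcal J}A_{\mathcal I\mathcal J}^{-1}A_{\mathcal I\mathcal J^c}+t\,\xi\eta^T$$
has rank at most $\nu-1$ for all $t,\xi,\eta$. Given positive $\rho,\gamma$ with equal sums, take $\xi_i=\sqrt{\rho_i}$ and $\eta_j=(\gamma_j/\sum_l\gamma_l)^{1/2}$. The squared norms of the completed block are then $t^2(\rho,\gamma)+O(t)$. Letting $t\to\infty$ gives $g_*(\rho,\gamma)=0$. Thus $g_*$ vanishes on a relatively open set, a contradiction.

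Finally, $A_0$ has a kernel because $\nu-1<n$. Also $b\notin\operatorname{col}(X)$ for almost every $X$, because $\nu-1<m$. $\square$

### 3.2 The quartic barrier

**Theorem 3.4.** *Suppose that a SAP scheme is regular on a test curve and solves least squares at $A_\theta$ for all small $\theta\ne0$. Then for every $\delta\in(0,1)$ there are $c,C>0$, depending also on the scheme and the curve, such that*
$$\lambda(A_\theta)\le C\,\kappa(A_\theta)^{-4},\qquad T_\delta(A_\theta)\ge c\,\kappa(A_\theta)^4$$
*for all small $\theta\neq0$.*

*In particular, this holds for every local scheme that solves least squares at all nonzero $A$, on every test curve through almost every $A_0$ of rank $\nu-1$.*

The second assertion follows from the first and Lemma 3.3. To prove the first, fix a solution $y^\circ$ of the embedded system at $\theta=0$, and put $g_s=h_s-P_sy^\circ$. By regularity,
$$g_s=P_sg_s,\qquad g_s=O(\theta). \tag{4}$$

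**Remark 3.5.** When $B$ is independent of $A$, the iteration bound is elementary. The two terms on the right of
$$y^{k+1}-y^\circ=(I-P_s)(y^k-y^\circ)+g_s$$
are $B$-orthogonal. Hence $\|x^k\|=O(1+|\theta|\sqrt k)$, and reaching the size in (3) takes $\Omega(\theta^{-4})$ steps. This argument also covers cyclic and greedy selection.

In Theorem 3.4, however, $B$ may degenerate arbitrarily fast as $\theta\to0$. That is how REK arises in [10], so we need an argument that does not compare norms at different values of $\theta$.

Let $E_\mu$ be the spectral projector of $W=W(\theta)$ for the eigenvalue $\mu$. Let $Q=Q(\theta)$ be the sum of those $E_\mu$ whose eigenvalues tend to zero with $\theta$. It is a contour integral of the resolvent, and is therefore analytic near $\theta=0$ [11, Chapter II].

**Lemma 3.6.** *Suppose that $P_s$ and $p_s$ are analytic near $\theta=0$. Then $\sqrt{p_s}\,QP_s=O(\theta)$. Moreover, there is $C_0>0$ such that, for all small $\theta\neq0$, all $k\ge0$ and all $f\in\mathbb R^N$,*
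$$\Big\|\sum_{\mu>C_0\theta^4}\frac{(1-\mu)^k}{\mu}E_\mu f\Big\|\le C\big(\|f\|+\theta^{-2}\|Qf\|\big). \tag{5}$$

*Proof.* The matrix $Q(0)$ is the $B(0)$-orthogonal projector onto $\ker W(0)$. If $p_s(0)>0$, then $P_s(0)Q(0)=0$, and taking adjoints gives $Q(0)P_s(0)=0$. If $p_s(0)=0$, nonnegativity and analyticity give $p_s=O(\theta^2)$. In either case, both $\sqrt{p_s}QP_s$ and $\sqrt{p_s}P_sQ$ are $O(\theta)$. Since $P_s^2=P_s$,
$$WQ=QWQ=\sum_s(\sqrt{p_s}QP_s)(\sqrt{p_s}P_sQ)=O(\theta^2). \tag{6}$$
Thus $G=\theta^{-2}WQ$ extends analytically to $\theta=0$. Its eigenvalues are real and nonnegative for real $\theta\ne0$, and by continuity also at $0$.

Consider the sum of the eigenvalues of $G$ that tend to zero with $\theta$. It is the trace of $G$ times an analytic spectral projector, so it is analytic. It vanishes at $0$ and is nonnegative on both sides of $0$, so it is $O(\theta^2)$. Each summand is nonnegative and hence also $O(\theta^2)$.

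The positive eigenvalues of $W$ therefore fall into three classes:

1. those bounded away from zero;
2. those for which $\mu/\theta^2$ approaches a positive eigenvalue of $G(0)$;
3. those at most $C_0\theta^4$.

Choose a fixed circle $\Gamma_1$ inside the disc $|1-\zeta|<1$ that encloses the positive eigenvalues of $W(0)$. Choose a fixed circle $\Gamma_2$ in the open right half-plane that encloses those of $G(0)$. The sum in (5) comprises the first two classes, and equals
$$\frac1{2\pi i}\oint_{\Gamma_1}\frac{(1-\zeta)^k}{\zeta}(\zeta I-W)^{-1}f\,d\zeta
+\frac{\theta^{-2}}{2\pi i}\oint_{\Gamma_2}\frac{(1-\theta^2\zeta)^k}{\zeta}(\zeta I-G)^{-1}Qf\,d\zeta .$$
For small $\theta$, both resolvents are uniformly bounded on their contours, and $|1-\theta^2\zeta|\le1$ on $\Gamma_2$. This proves (5). $\square$

The next lemma prevents slow modes from cancelling in a way that imitates fast convergence.

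**Lemma 3.7.** *There is $C_N$ such that every sum $F(t)=\sum_{j=1}^Na_je^{-\mu_jt}$, with real vector coefficients and $\mu_j\in[0,1]$, satisfies*
$$\max_{0\le t\le1}\|F'(t)\|\le C_N\max_{i=1,\dots,N}\|F(i)\| .$$

*Proof.* Taking inner products reduces the claim to scalar $F$. Such an $F$ solves $\prod_j(d/dt+\mu_j)F=0$. By Rolle's theorem and induction, a nonzero solution of this equation has at most $N-1$ real zeros. Hence the linear map from the initial data of a solution to $(F(1),\dots,F(N))$ is invertible. Its inverse and the solution operator depend continuously on $(\mu_j)\in[0,1]^N$, and compactness gives the bound. $\square$

*Proof of Theorem 3.4.* Put
$$f=h-Wy^0=\sum_sp_sP_sg_s+W(y^\circ-y^0).$$
Then $f=O(1)$. By (4), (6) and the first claim of Lemma 3.6, $Qf=O(\theta^2)$. By (2),
$$y^\infty-\mathbb Ey^k=\sum_{\mu>0}\frac{(1-\mu)^k}{\mu}E_\mu f .$$
Apply (5) and the bounded output map. There are vectors $a_\mu$, depending on $\theta$ but not on $k$, such that
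$$x^\infty-\mathbb Ex^k=\sum_{0<\mu\le C_0\theta^4}(1-\mu)^ka_\mu+O(1) \tag{7}$$
uniformly in $k$. At $k=0$ the left side tends to infinity, by (3). So the sum is nonempty for all small $\theta\ne0$, which proves the bound on $\lambda(A_\theta)$.

Let $T=\lfloor1/(2C_0\theta^4)\rfloor$. For small $\theta$, every $\mu$ in (7) satisfies $0\le-T\log(1-\mu)\le1$. Thus the sum in (7) is $F(k/T)$ for a function $F$ as in Lemma 3.7.

Let $K=T_\delta(A_\theta)$. If $K>T$ we are done, so assume $K\le T$. By Jensen's inequality and (7), $\|F\|\le(\delta+o(1))\|x^\infty\|$ at the points $K/T,1,\dots,N$. On the other hand, $\|F(0)\|=(1+o(1))\|x^\infty\|$. Lemma 3.7 now gives
$$1-o(1)\le(\delta+o(1))(1+C_NK/T).$$
Since $\delta<1$, the ratio $K/T$ is bounded away from zero. $\square$

**Remark 3.8.** The slowdown occurs on full-rank matrices, but it is caused by the requirement that the scheme remain a SAP method at $A_0$. On nonsingular square matrices, RK is a SAP method with gap $\kappa^{-2}$, but its system is inconsistent at $A_0$. Coordinate descent has the same gap, but its inner product $A^TA$ is singular at $A_0$. So neither part of the requirement can be dropped.

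**Remark 3.9.** The REK update is local. By Theorems 2.1 and 3.4, no choice of inner products $B(A)$, block diagonal or otherwise, makes REK a SAP method for all $A$. Nor can its iterates be the output of a local SAP scheme with additional variables.

## 4 Analysis of tuned schemes

The constants in Theorem 3.4 depend on the scheme, so a small $\epsilon$ can postpone the quartic regime. We now show what this costs.

Say that a scheme has *degree $d$* on a test curve, for an integer $d\ge1$, if the entries of $W(\theta)$ are trigonometric polynomials of degree at most $d$. This holds whenever they are polynomials of degree at most $d$ in $A$, with coefficients depending only on $\|A\|_F$.

A larger class is covered by the curve with
$$m=n,\qquad u=v=\mathbf 1/\sqrt n,\qquad A_0=I-uu^T,\qquad u^Tb\ne0 .$$
All row and column norms are constant along it. A scheme is therefore regular and of degree $d$ on this curve if $P_s$ and $h_s$ are polynomials of degree at most $d$ in $A$. Their coefficients, and the probabilities, may be arbitrary functions of the norms and of any tuning parameters.

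### 4.1 A tradeoff between two gaps

**Theorem 4.1.** *Suppose that a SAP scheme is regular and of degree $d$ on a test curve, and solves least squares at $A_\theta$ for all small $\theta\neq0$. Then, for all but finitely many $\theta\in[-\pi,\pi]$,*
$$\lambda(A_0)\,\lambda(A_\theta)\le\left(\frac{d\theta}{2}\right)^4 . \tag{8}$$

The proof replaces the unknown inner products $B(\theta)$ by a single unitary model of the spectrum. We use the following determinantal representation.

**Theorem 4.2** (Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [9, Theorem 3.2]). *Let $g$ be a nonconstant polynomial of bidegree $(n_1,n_2)$, with $g(0,0)=1$ and no zeros in the open unit bidisc. Suppose that $g$ is a unimodular multiple of its reverse $\zeta_1^{n_1}\zeta_2^{n_2}\overline{g(1/\bar\zeta_1,1/\bar\zeta_2)}$. Then*
$$g=\det\big(I-U\operatorname{diag}(\zeta_1I_{n_1},\zeta_2I_{n_2})\big)$$
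*for some unitary matrix $U$.*

*Proof of Theorem 4.1.* Divide $\det(\mu I-W(\theta))$ by the largest power of $\mu$ that divides it for every $\theta$, and call the quotient $\chi(\mu,\theta)$. Every positive eigenvalue of $W(\theta)$ is a root of $\chi(\cdot,\theta)$, and every root is an eigenvalue. The trigonometric polynomial $\chi(0,\theta)$ is not identically zero. Its zeros will form the exceptional set.

*Step 1: complex zeros.* We claim that, for complex $\alpha$ and $\theta$,
$$\chi(\sin^2d\alpha,\theta)=0\quad\Longrightarrow\quad|\operatorname{Im}\alpha|\le\tfrac12|\operatorname{Im}\theta|. \tag{9}$$
Let $\mathcal T_k$ be the $k$th Chebyshev polynomial. The trace $t_k(\theta)$ of $\mathcal T_k(I-2W(\theta))$ is a trigonometric polynomial of degree at most $kd$, bounded by $N$ on the real line. The maximum principle gives
$$|t_k(\theta)|\le Ne^{kd|\operatorname{Im}\theta|}.$$

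Write the eigenvalues of $I-2W(\theta)$ as $(\omega_j+\omega_j^{-1})/2$, so that $2t_k=\sum_j(\omega_j^k+\omega_j^{-k})$. The generating function of $(t_k)$ has a pole at each $\omega_j^{\pm1}$, since repeated terms add with positive weights. Its radius of convergence therefore gives $|\omega_j|^{\pm1}\le e^{d|\operatorname{Im}\theta|}$. Taking $\omega_j=e^{2id\alpha}$ proves (9).

*Step 2: a unitary model.* Put $\zeta_1=e^{i(\alpha+\theta/2)}$ and $\zeta_2=e^{i(\alpha-\theta/2)}$. Since $e^{2i\alpha}=\zeta_1\zeta_2$ and $e^{i\theta}=\zeta_1/\zeta_2$, the function $\chi(\sin^2d\alpha,\theta)$ is a Laurent polynomial in $\zeta_1,\zeta_2$. It is real on the unit torus, so opposite exponents carry conjugate coefficients.

Multiply it by the monomial that makes it a polynomial $g$ divisible by neither variable. Then $g$ equals its reverse. By (9), $g$ has no zeros with $0<|\zeta_1|,|\zeta_2|<1$. It is nonconstant, because the positive eigenvalues found in Theorem 3.4 give zeros on the torus.

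There are no zeros on the axes within the bidisc either. The polynomial $g(0,\cdot)$ is not identically zero, so Hurwitz's theorem, applied as $\zeta_1\to0$, shows that it has no zeros in the punctured disc. The same holds for $g(\cdot,0)$. Hence $g(\zeta_1,\cdot)$ has no zeros in the whole disc when $0<|\zeta_1|<1$, and another application gives $g(0,0)\neq0$.

Apply Theorem 4.2 to $g/g(0,0)$, and let $J=\operatorname{diag}(I_{n_1},-I_{n_2})$. For real $\alpha$ and $\theta$ we obtain
$$\chi(\sin^2d\alpha,\theta)=0\quad\Longleftrightarrow\quad e^{-i\alpha}\text{ is an eigenvalue of }U_\theta:=e^{i\theta J/2}U. \tag{10}$$

*Step 3: the model at $\theta=0$.* Let $\mathcal K=\ker(U-I)$ and $\gamma=\sqrt{\lambda(A_0)}/d$. Suppose that $e^{-i\alpha}\ne1$ is an eigenvalue of $U$, with $|\alpha|\le\pi$. By (10), $\sin^2d\alpha$ is either zero or at least $\lambda(A_0)$. Both cases give $|\alpha|\ge\gamma$. Therefore
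$$\|(U+I)w'\|\le\cot(\gamma/2)\,\|(U-I)w'\|\qquad\text{for }w'\perp\mathcal K. \tag{11}$$

By Theorem 3.4 and (10), for small $\theta\ne0$ the matrix $U_\theta$ has a unit eigenvector $w_\theta$ with eigenvalue $1+O(\theta^2)$. Let $w$ be a limit point of $w_\theta$ as $\theta\to0$. Then $w\in\mathcal K$. For any $\tilde w\in\mathcal K$,
$$\tilde w^*w_\theta=\tilde w^*Uw_\theta=\tilde w^*w_\theta-\tfrac{i\theta}{2}\tilde w^*Jw_\theta+O(\theta^2).$$
Dividing by $\theta$ and passing to the limit shows that $Jw\perp\mathcal K$.

*Step 4: a test vector.* Fix any $\theta\in[-\pi,\pi]$, and let $\tau=\tan(\theta/4)$. Since $Jw\perp\mathcal K$, there is $w'\perp\mathcal K$ with
$$(U-I)w'=-2i\tau Jw .$$
This implies $\|w'\|\ge|\tau|$, so $\|w+w'\|^2\ge1+\tau^2$.

We have $e^{-i\theta J/2}=(I+i\tau J)^{-1}(I-i\tau J)$, and $(I+i\tau J)/\sqrt{1+\tau^2}$ is unitary. Consequently
$$\sqrt{1+\tau^2}\,\|(U_\theta-I)(w+w')\|
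=\big\|\big(U-I+i\tau J(U+I)\big)(w+w')\big\|
=|\tau|\,\|(U+I)w'\| .$$
By (11), the right side is at most $2\tau^2\cot(\gamma/2)$. As $U_\theta$ is unitary, it has an eigenvalue $e^{-i\alpha}$ with
$$|e^{-i\alpha}-1|\le\frac{2\tau^2}{1+\tau^2}\cot\frac\gamma2=2\sin^2\frac\theta4\,\cot\frac\gamma2\le\frac{\theta^2}{4\gamma}.$$

If $\chi(0,\theta)\neq0$, then (10) shows that $\sin^2d\alpha$ is a positive eigenvalue of $W(\theta)$. Hence
$$\sqrt{\lambda(A_\theta)}\le|\sin d\alpha|\le d\,|e^{-i\alpha}-1|\le\frac{d^2\theta^2}{4\sqrt{\lambda(A_0)}},$$
which is (8). $\square$

The ratio $R(A)=\kappa(A)^{-2}/\lambda(A)$ measures the slowdown of a scheme relative to the rate in Theorem 2.1.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, for all but finitely many $\theta$ with $0<|\theta|\le\theta_0$,*
$$\max\{R(A_0),R(A_\theta)\}\ge\frac{3}{d^2}\,\frac{\kappa(A_\theta)}{\kappa(A_0)} .$$

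*Proof.* By (8), the geometric mean of the two ratios is at least $4|\sin\theta|/(d^2\theta^2\kappa(A_0))$. Since $|\theta|\le\pi/4$, we have $\sin^2\theta\ge\frac34\theta^2$. $\square$

### 4.2 Sharpness and SAP-REK$(\epsilon)$

**Proposition 4.4.** *Fix a test curve with $\|A_0\|_F=1$ and no zero column in $A_0$.*

*(i) Suppose that $0<|\theta|\le\theta_0$ and $\sin^2\theta\le\epsilon\le\min\{1/m,\sigma_{\min}^2(A_0)\}$. Then SAP-REK$(\epsilon)$ satisfies*
$$\lambda(A_0)\ge\frac{\epsilon}{12},\qquad\lambda(A_\theta)\ge\frac{\sin^4\theta}{12\epsilon}.$$
*The same bounds hold for its variant that keeps only one of the two sampled equations, chosen by a fair coin. This variant is regular and has degree $2$.*

*(ii) For every $a<1$, there is a regular scheme of degree $2$ that solves least squares and satisfies $\lambda(A_0)\lambda(A_\theta)\ge a\theta^4$ for all small $\theta\ne0$.*

*Proof.* (i) In the coordinates $(z,\tilde x)=(z,\sqrt\epsilon\,x)$, the expected projector $W'$ of the variant has quadratic form
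$$\frac12\|A^Tz\|^2+\frac{\|\sqrt\epsilon\,z+A\tilde x\|^2}{2(1+m\epsilon)} .$$
This has degree $2$. Regularity follows because no column of $A_0$ vanishes.

Since $m\epsilon\le1$, the form is at least $\frac14(\|A^Tz\|^2+\|\sqrt\epsilon z+A\tilde x\|^2)$, with the same kernel. The singular value decomposition splits the bracket into scalar blocks equal to $0$ or $\epsilon$, and one $2\times2$ block for each singular value $\sigma>0$. That block has determinant $\sigma^4$ and trace $\epsilon+2\sigma^2$. Thus
$$\lambda(A)\ge\frac14\min\left\{\epsilon,\frac{\sigma_{\min}^4(A)}{\epsilon+2\sigma_{\min}^2(A)}\right\},$$
which gives both bounds for the variant.

The projector for two equations dominates the average of their individual projectors. So the expected projector of SAP-REK$(\epsilon)$ dominates $W'$. It has the same kernel, and the bounds carry over.

(ii) Fix $\eta\in(0,1)$. Use the unknowns $(z,z',x)$, the inner product $B=\operatorname{diag}(I,\eta I,\epsilon I)$, and the system
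$$A^Tz=0,\qquad z'+Ax=b,\qquad z=z'.$$
With probability $\eta$, project onto $z=z'$. Otherwise project simultaneously onto equation $j$ of the first block and equation $i$ of the second. Draw these with probabilities proportional to $\|A_{:j}\|^2$ and $1/\eta+\|A_{i:}\|^2/\epsilon$.

The two equations involve disjoint unknowns, so their projectors add. The quadratic form of $BW$ is
$$(1-\eta)\|A^Tz\|^2+\beta\|z'+Ax\|^2+\frac{\eta^2}{1+\eta}\|z-z'\|^2,\qquad\beta=\frac{1-\eta}{m/\eta+1/\epsilon}.$$
The scheme is regular, has degree $2$, and solves least squares.

Each singular value $\sigma$ contributes a $3\times3$ block of $W$ with determinant $D\sigma^4$, where
$$D=\frac{(1-\eta)\beta\eta}{(1+\eta)\epsilon}.$$
At $\sigma=0$ this block has eigenvalues $0<\mu_1\le\mu_2$. The kernels of $A$ and $A^T$ contribute only these three values. As $\epsilon\to0$,
$$\mu_1\to0,\qquad\mu_2\to\eta,\qquad D\to\frac{(1-\eta)^2\eta}{1+\eta}.$$

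All eigenvalues are at most $1$, so those belonging to a singular value $\sigma>0$ are at least $D\sigma^4$. Hence $\lambda(A_0)=\mu_1$ for small $\epsilon$. With $\epsilon$ fixed and $\theta\to0$, the block with $\sigma=|\sin\theta|$ gives $\lambda(A_\theta)\sim D\theta^4/(\mu_1\mu_2)$. Therefore
$$\lim_{\epsilon\to0}\lim_{\theta\to0}\frac{\lambda(A_0)\lambda(A_\theta)}{\theta^4}=\frac{(1-\eta)^2}{1+\eta}.$$
Choose $\eta$ small, and then $\epsilon$ small. $\square$

**Remark 4.5.** The update of SAP-REK$(\epsilon)$ is rational rather than polynomial in $A$, but (8) transfers to it. The cosine of the angle between its two sampled equations is at most $\sqrt\epsilon/\|A_{:j}\|$ in absolute value. If all squared column norms of $A_0$ and $A_\theta$ are at least $4\epsilon$, its expected projector is therefore at most $4W'$ at both matrices. So (8) holds for it with right side $16\theta^4$.

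Thus, in the stated ranges, the family of [10] traces the optimal degree-$2$ tradeoff up to constants. Decreasing $\epsilon$ to treat ill-conditioned matrices creates a slow mode on singular ones, and every other regular scheme of degree $2$ faces the same tradeoff.

## 5 Analysis of limit points with several stages

An *$L$-stage scheme* has the data of Definition 3.1, with $y=(y_1,\dots,y_L)$ and the following additional structure:

- $M$ is block lower triangular, and $B=\operatorname{diag}(B_1,\dots,B_L)$.
- The sketches are block diagonal, and each sketched diagonal block of $M$ has full row rank. Empty sketches and stages are allowed.

An iteration treats the stages in order. Stage $\ell$ projects $y_\ell$ onto its sketched equations, holding the earlier variables at their new values:
$$y_\ell^{k+1}=y_\ell^k-P_{\ell,s}y_\ell^k+h_{\ell,s}(y^{k+1}_{<\ell}). \tag{12}$$
Here $h_{\ell,s}$ is affine, with values in the range of $P_{\ell,s}$. The scheme is *local* if the coefficients in (12) and the sampling weights are local. A SAP scheme has one stage, and REK has two.

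Every such update is a limit of SAP updates, by an extension of the computation in [10]. Let $H=S_s^TM$, and put
$$B_\epsilon=\operatorname{diag}(\epsilon^{\ell-1}B_\ell),\qquad K_\epsilon=B_\epsilon^{-1}H^T\operatorname{diag}(\epsilon^{\ell-1}I).$$
SAP with inner product $B_\epsilon$ multiplies the sketched residual by $K_\epsilon(HK_\epsilon)^{-1}$. Since $H$ is block lower triangular, $K_\epsilon\to K=\operatorname{diag}(B_\ell^{-1}H_{\ell\ell}^T)$ as $\epsilon\to0$. The matrix $HK$ is block lower triangular and invertible, and forward substitution gives (12).

Define $y_\ell^\infty$ recursively as the limit of stage $\ell$ when the earlier variables are frozen at $y_{<\ell}^\infty$. We require these frozen systems to be consistent, and say that the scheme *computes* $\mathcal X(y^\infty)$. Let $W_\ell=\sum_sp_sP_{\ell,s}$, and let $\lambda(A)$ be the smallest of the gaps of the $W_\ell$.

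Du's argument [6] shows that this gap controls convergence. The error $e_\ell^k=y^k_\ell-y_\ell^\infty$ stays in $\operatorname{range}W_\ell$, and orthogonality gives
$$\mathbb E\|e_\ell^{k+1}\|_{B_\ell}^2\le(1-\lambda)\,\mathbb E\|e_\ell^k\|_{B_\ell}^2+C_A\,\mathbb E\|e_{<\ell}^{k+1}\|^2 .$$
By induction on $\ell$, we get $\mathbb E\|e^k\|^2\le C_A'(k+1)^{L-1}(1-\lambda)^k$.

For $r\ge1$, let $x_{[r]}$ be the result of applying $A^\dagger$ and $(A^T)^\dagger$ alternately to $b$, for a total of $r$ factors. Thus $x_{[1]}=A^\dagger b$ and $x_{[2]}=(AA^T)^\dagger b$.

**Theorem 5.1.** *Let $r,L\ge1$ and $q=\lceil(r+1)/L\rceil$. Consider local $L$-stage schemes that compute $x_{[r]}$ for all nonzero $A$.*

*(i) If the $B_\ell$ do not depend on $A$, then $\lambda(A_\theta)=O(\kappa(A_\theta)^{-2q})$ as $\theta\to0$, on every test curve through almost every $A_0$ of rank $\nu-1$.*

*(ii) There is such a scheme, with $B_\ell=I$ and one row or column per stage, for which*
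$$\lambda(A)\ge\frac{\kappa(A)^{-2q}}{q^3(1+\max(m,n))}\qquad\text{for all }A\ne0 .$$
*When $q=1$, its gap equals $\kappa(A)^{-2}$.*

*(iii) If $L\le r$, then $\lambda(A_\theta)=O(\kappa(A_\theta)^{-4})$ on test curves as in (i), even when the $B_\ell$ depend arbitrarily on $A$.*

*Proof.* For (i) and (iii), Lemma 3.3 makes all coefficients analytic near $\theta=0$. Along the curve, $\|x_{[r]}\|\ge c|\theta|^{-r}$, so
$$\|y^\infty\|\ge c'|\theta|^{-r}. \tag{13}$$
In particular, the $W_\ell$ do not all vanish identically.

Form $\chi$ as in Section 4, using $\bigoplus_\ell W_\ell$. For small $\theta\neq0$, the sum of the reciprocals of the positive eigenvalues is $-\partial_\mu\chi(0,\theta)/\chi(0,\theta)$. This function is meromorphic at $0$ and is at least $1$ on both sides, so any pole has even order. It also lies between $1/\lambda$ and $N/\lambda$. Hence
$$c\,\theta^{2a}\le\lambda(A_\theta)\le C\theta^{2a}$$
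for some integer $a\ge0$.

(i) Let $y_1^\circ$ solve the first-stage system at $\theta=0$. The component of $y_1^\infty-y_1^\circ$ in $\ker W_1$ equals that of $y_1^0-y_1^\circ$, so it is bounded. By (4), its component $\Delta$ in $\operatorname{range}W_1$ satisfies
$$\lambda\|\Delta\|_{B_1}^2\le\sum_sp_s\|P_{1,s}\Delta\|^2_{B_1}=\sum_sp_s\|h_{1,s}-P_{1,s}y_1^\circ\|_{B_1}^2=O(\theta^2).$$
For a later stage, $y_\ell^\infty-y_\ell^0\in\operatorname{range}W_\ell$, so
$$\lambda\|y_\ell^\infty-y_\ell^0\|_{B_\ell}^2\le\sum_sp_s\|h_{\ell,s}(y_{<\ell}^\infty)-P_{\ell,s}y_\ell^0\|_{B_\ell}^2\le C(1+\|y_{<\ell}^\infty\|)^2.$$
Together these give
$$\|y^\infty\|\le C|\theta|^{-a(L-1)}(1+|\theta|^{1-a}).$$
Comparison with (13) excludes $a=0$, and then gives $r\le aL-1$. Thus $a\ge q$.

(iii) Suppose that $a\le1$. For small $\theta$, the sum in (5) then includes every positive eigenvalue of each stage. The proof of Theorem 3.4 shows that $y_1^\infty=O(1)$.

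For $\ell\ge2$, apply Lemma 3.6 to stage $\ell$, with $k=0$ and
$$f=\sum_sp_sP_{\ell,s}\big(h_{\ell,s}(y_{<\ell}^\infty)-y_\ell^0\big).$$
Here $\|f\|\le C(1+\|y_{<\ell}^\infty\|)$ and $\|Qf\|\le C|\theta|(1+\|y_{<\ell}^\infty\|)$. Therefore
$$\|y_\ell^\infty\|\le C|\theta|^{-1}(1+\|y_{<\ell}^\infty\|).$$
By induction, $\|y^\infty\|=O(|\theta|^{1-L})$, which contradicts (13) when $L\le r$. Hence $a\ge2$.

(ii) Let $H_j=A^T/\|A\|_F$ for even $j$, and $H_j=A/\|A\|_F$ for odd $j$. Consider the equations
$$H_0z_0=H_0b,\qquad H_jz_j=z_{j-1}\quad(1\le j\le r).$$
They are solved by $\hat z_0=AA^\dagger b$ and $\hat z_j=H_j^\dagger\hat z_{j-1}$, and $x_{[r]}=\hat z_r/\|A\|_F^r$.

Divide the indices $0,\dots,r$ into at most $L$ consecutive groups, each of size at most $q$. In each stage, run RK from zero on the equations of one group, sampling by the squared row norms of its diagonal block. This scheme is local.

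Consider a vector in the kernel of a diagonal block. If the group has more than one index, its first component lies in $\ker H_j\cap\operatorname{range}H_j^T=\{0\}$. Repeating this argument shows that only the last component can be nonzero. That component lies in the corresponding $\ker H_j$, and is orthogonal to $\hat z_j$. So the $\hat z_j$ form the least-norm solution in each group, and the scheme computes $x_{[r]}$.

The singular value decomposition splits each diagonal block into two kinds of pieces. The first have singular values $0$ or $1$. The second are bidiagonal matrices of order at most $q$, with diagonal $\sigma\in[\kappa^{-1},1]$ and subdiagonal $-1$. The inverse of such a matrix has norm at most
$$\sum_{i=1}^q\sigma^{-i}\le q\kappa^q .$$
The whole diagonal block has squared Frobenius norm at most $q(1+\max(m,n))$. The gap of RK is the squared smallest positive singular value divided by the squared Frobenius norm, which gives the stated bound. If $q=1$, each block is some $H_j$, and the gap is $\kappa^{-2}$. $\square$

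## 6 Conclusion and Future Work

For local schemes, the limit found in [10] lowers the best possible exponent of $\kappa$ in the inverse gap for least squares from four to two. Among regular schemes of bounded degree, tuning trades the gap at a singular matrix against the gap at a nearby one, according to (8). With fixed inner products, each further limiting stage gives the improvement described by $2\lceil(r+1)/L\rceil$.

These results concern stationary methods on finite-dimensional embeddings. They do not exclude a SAP method that is told $\sigma_{\min}(A)$ for each instance, and Proposition 4.4 shows how useful that information is. Nor do they exclude approximating REK over a fixed number of iterations by taking $\epsilon$ very small.

We have not determined whether Theorem 5.1(i) remains true for inner products that depend on $A$ when $q\ge3$. It would also be of interest to extend Theorem 4.1 to rational updates, with a constant governed by their poles, and to extend Theorem 3.4 to continuous distributions such as Gaussian sketches.
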